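# How Many Training Runs Does It Take to Select Supplementary Data for Imitation Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning (IL) with supplementary data pairs a few expert trajectories with a large dataset of mixed quality. The usual recipe trains a discriminator, weights the data, and runs behavioral cloning (BC) once. We determine what this recipe costs and how much is gained by training more than once. Suppose that the supplementary data covers the expert with coefficient $\mu$, and that a discriminator class of VC dimension $d$ can screen out its wrong actions. For methods that access the policy class through $k$ runs of weighted BC, the number of expert trajectories needed for an imitation gap of $\varepsilon H$ over horizon $H$ is

$$\widetilde\Theta\Big(\frac d\varepsilon\Big(\frac{\mu H}{\varepsilon}\Big)^{1/\lceil k/2\rceil}\Big).$$

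Every rule that selects data before training therefore needs $\widetilde\Omega(d\mu H/\varepsilon^2)$ expert trajectories. With logarithmically many runs, a new algorithm that filters and votes needs only $\widetilde{\mathcal O}(d/\varepsilon)$, for any policy class and with no margin condition. Combining the trained policies is essential: methods that output one of them gain at most a factor of about $k$, for $k$ up to nearly $1/\varepsilon$.

## 1. Introduction

Behavioral cloning learns a policy by fitting the actions of an expert. Its demand for demonstrations grows with the complexity of the policy class (Rajaraman et al., 2020; Foster et al., 2024), and demonstrations are expensive. IL with supplementary data tries to divide the work. A small expert dataset teaches a simple discriminator what good behavior looks like, and a large imperfect dataset supplies the samples that a complex policy needs (Kim et al., 2022; Xu et al., 2022).

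Li et al. (2023) gave this idea a theoretical basis. They showed that BC on the union of the datasets (NBCU) has a non-vanishing gap, and proposed ISW-BC, which weights the data with a discriminator before cloning. Their guarantee assumes that a correct linear discriminator exists. It also assumes a margin inequality that forces the trained discriminator to separate the sample perfectly, a suitable threshold, and a tabular policy class. The expert data needed to *learn* the selection is thus left unaccounted for.

A design question also remains. ISW-BC trains its discriminator independently of the policy. Yet Li et al. report better Atari results when the discriminator uses features of the policy network. Does selection need feedback from policy training, and if so, how much?

We answer this question up to logarithmic factors. Table 1 summarizes our contributions.

- We prove that every method that weights the data and then runs BC once needs $\widetilde\Omega(d\mu H/\varepsilon^2)$ expert trajectories. Searching for better weights over $k$ runs saves at most a factor of about $k$.
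- We propose filter-and-vote BC (FV-BC), which alternates between the discriminator and the policy. With $\mathcal O(\log(\mu H/\varepsilon))$ runs it needs only $\widetilde{\mathcal O}(d/\varepsilon)$ expert trajectories. All polynomial dependence on the policy class, the coverage and the horizon moves to the supplementary data.
- We prove that FV-BC is optimal for each number of runs. In the worst case, a second run gains nothing, while a third replaces the overhead $\mu H/\varepsilon$ by its square root.

*Table 1. Expert trajectories needed for gap $\varepsilon H$, given a sufficient polynomial amount of supplementary data. The lower bounds take $\mu\ge8$ and take $H$, $d$ and $1/\varepsilon$ above polylogarithmic thresholds.*

| Method | BC runs | Expert trajectories |
|---|---|---|
| BC on expert data (Foster et al., 2024) | 1 | $\mathcal O(\log\lvert\Pi\rvert/\varepsilon)$ |
| Best selection before training | 1 | $\widetilde\Theta(d\mu H/\varepsilon^2)$ |
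| Any re-weighting method | $k\ll1/\varepsilon$ | $\widetilde\Omega(d\mu H/(k\varepsilon^2))$ |
| Best method (FV-BC) | $k$ | $\widetilde\Theta\big((d/\varepsilon)(\mu H/\varepsilon)^{1/\lceil k/2\rceil}\big)$ |
| Best method (FV-BC) | $\mathcal O(\log(\mu H/\varepsilon))$ | $\widetilde\Theta(d/\varepsilon)$ |

## 2. Related Work

DemoDICE (Kim et al., 2022) and ISW-BC compute weights and then clone, whereas DWBC (Xu et al., 2022) trains its discriminator and policy jointly. MILO (Chang et al., 2021) uses supplementary data to learn the dynamics, and requires realizable model and cost classes. Using a little trusted data with much untrusted data is the semi-verified model of Charikar et al. (2017).

Selection with feedback from the model is common in supervised learning (Ren et al., 2018; Fang et al., 2020; Engstrom et al., 2024). Hanneke et al. (2025) and Inane et al. (2026) study the limits of choosing a small training subset. We are not aware of an earlier trade-off between trusted data and training runs.

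Our filtering step follows Rejectron (Goldwasser et al., 2020) and the positive-unlabeled learner of Lee et al. (2025), which intersect many classifiers and have $1/\varepsilon^2$ sample complexity. The one-run case of our upper bound is essentially their argument. Goel et al. (2026) study related selective guarantees in IL. Our re-weighting and voting come from boosting (Schapire, 1990; Freund, 1995). The new point is that filtering and boosting can draw on a single budget of weight, which reduces the number of discriminators exponentially.

Our lower bounds borrow three devices. Unseen groups of examples appear in the lower bound of Goldwasser et al. (2020). Hypotheses with independent errors appear in Freund's lower bound on boosting rounds. Resampling layers that hide the past of a trajectory are due to Jia et al. (2024). We combine these in an instance that defeats an exact risk minimizer over a fixed, realizable policy class.

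## 3. Preliminary

**Markov Decision Process.** We consider an episodic MDP with finite state and action spaces, horizon $H$, time-dependent transitions, and rewards in $[0,1]$. A policy $\pi=(\pi_h)_{h\in[H]}$ has value $V(\pi)$ and state-action distributions $d_h^\pi$. The learner knows neither the transitions nor the rewards.

**Imitation Learning.** The expert $\pi^{\mathrm E}$ belongs to a class $\Pi$ of deterministic policies. The imitation gap of a learner is $\mathbb E[V(\pi^{\mathrm E})-V(\widehat\pi)]$. A *sample* is a triple $z=(h,s,a)$ from a trajectory, and $\pi$ *errs* on $z$ if $\pi_h(s)\ne a$. Let $D$ bound, for every $h$, the VC dimension of the sets $\{(s,a):\pi_h(s)\neq a\}$, $\pi\in\Pi$. We may take $D=\log_2|\Pi|$, or $D=|\mathcal S|$ for tabular policies.

**Behavioral Cloning.** Given weights $w(z)\ge0$ on the samples, one *run* of BC returns

$$\mathrm{BC}(w)\in\operatorname*{argmin}_{\pi\in\Pi}\ \sum_z w(z)\,\mathbb I[\pi\text{ errs on }z].\tag{1}$$

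This is weighted maximum likelihood after mixing each policy with a fixed amount of uniform action noise. Ties are broken by a fixed rule that is part of the instance.

## 4. IL with Supplementary Data

**Assumption 1.** *The datasets $\mathcal D^{\mathrm E}$ and $\mathcal D^{\mathrm S}$ consist of $N_{\mathrm E}\ge1$ and $N_{\mathrm S}\ge1$ independent trajectories of $\pi^{\mathrm E}$ and of a behavior policy $\pi^\beta$. Their state-action distributions satisfy $d^{\mathrm E}_h\le\mu\,d_h^\beta$ for every $h$.*

A *discriminator* accepts or rejects each triple $(h,s,a)$. The learner is given a class $\mathcal F$ of discriminators with VC dimension at most $d$, where $d\ge1$.

**Assumption 2.** *With probability one, some $f^\star\in\mathcal F$ accepts every sample of $\mathcal D^{\mathrm E}$ and rejects every sample of $\mathcal D^{\mathrm S}$ on which $\pi^{\mathrm E}$ errs.*

This is implied by the linear separability assumption of Li et al. (2023). There, $d$ is the feature dimension if parameters are shared over time, and $H$ times that dimension otherwise.

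Our lower bounds hold in the narrower family of *linear instances*. In these, the expert is optimal, the behavior policy is Markov, and $\mathcal F$ consists of the homogeneous halfspaces on known features $\phi(s,a)\in\mathbb R^d$. Moreover, a single $\theta$ has $\langle\theta,\phi\rangle>0$ wherever $d^{\mathrm E}_h>0$, and $\langle\theta,\phi\rangle<0$ on the rest of the support of $d_h^\beta$.

**Definition 1.** *A $k$-run method receives both datasets, $\mathcal F$ with its features, and all numerical parameters. It accesses $\Pi$ only through at most $k$ runs of (1), with adaptively chosen weights on $\mathcal D^{\mathrm E}\cup\mathcal D^{\mathrm S}$. It may evaluate the returned policies at every state, compute without limit, and output any policy. It is a re-weighting method if it always outputs one of the returned policies.*

With (1) as their cloning step, BC, NBCU, DemoDICE and ISW-BC are one-run re-weighting methods.

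**A Floor for All Methods.** We first record a standard benchmark.

**Proposition 1.** *Let $\mu\ge2$, $d\ge2$ and $\varepsilon\le1/4$. If $N_{\mathrm E}\le(d-1)/(8\varepsilon)$, then every method, with any number of runs, has gap at least $\varepsilon H$ on some linear instance.*

**Imitation Gap of Re-weighting.** Re-weighting stays far above this floor. Throughout, $C$ is a sufficiently large universal constant, and

$$\ell=\lceil\log_2(100HN_{\mathrm S})\rceil,\qquad\Lambda=\frac{\mu H}{\varepsilon\ell}.$$

**Theorem 1.** *Let $\mu\ge8$, $H\ge4\ell$, $d\ge C\log(2k)$ and $k\varepsilon\le1/(C\ell)$. If*

$$N_{\mathrm E}\le\frac{d\,\Lambda}{Ck\varepsilon},$$

*then every $k$-run re-weighting method has gap at least $\varepsilon H$ on some linear instance with $D\le\operatorname{poly}(d,k,\mu H/\varepsilon,\ell)$.*

**Remark 1.** *The bound on $D$ grows only polylogarithmically in $N_{\mathrm S}$. The failure therefore persists when there is ample supplementary data to learn $\Pi$. With $k=1$, the theorem shows that no change to the loss, threshold or regularizer of the discriminator can remove this cost under separability alone.*

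The hard instance divides states into groups, a few of which carry wrong actions. Most groups are absent from the expert data, and discarding all of those would lose too much. Some wrong samples must therefore keep their weight. BC can then prefer a policy that fits them and errs on a slightly lighter set of correct samples. Those samples are rare in the supplementary data but important to the expert. All proofs are in the Appendix.

## 5. Addressing the Cost of Selection with Filtering and Voting

A trained policy supplies information that the discriminator lacks: it shows which samples BC has sacrificed. FV-BC raises the weights of these samples, filters again, and retrains.

**Algorithm 1: FV-BC**

*Input:* $\mathcal D^{\mathrm E}$, $\mathcal D^{\mathrm S}$, an integer $m\ge1$, and $\lambda>1$.

1. Give each of the $HN_{\mathrm S}$ supplementary samples weight $1/(HN_{\mathrm S})$.
2. For $j=1,\dots,2m-1$:
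   - **Filter.** While some $f\in\mathcal F$ accepts all of $\mathcal D^{\mathrm E}$ and rejects samples of total weight greater than $1/\lambda$, set the weights of those samples to zero.
   - **Clone.** Let $\pi^j=\mathrm{BC}(w)$.
   - **Re-weight.** Multiply by $\lambda$ the weight of every sample on which $\pi^j$ errs. Then set to zero the weight of every sample on which $m$ policies have now erred.
3. Output $\pi^{\mathrm{FV}}$, which plays a most frequent action among $\pi_h^1(s),\dots,\pi_h^{2m-1}(s)$.

### 5.1. Negative Result with Few Runs

We first bound what any combination of trained policies can achieve.

**Theorem 2.** *Let $m=\lceil k/2\rceil$, $\mu\ge8$, $H\ge4\ell$, $d\ge Ck\log(2k)$, $\varepsilon\le1/(C\ell)$ and $\Lambda^{1/m}\ge C$. If*

$$N_{\mathrm E}\le\frac{d\,\Lambda^{1/m}}{Ck\varepsilon},$$

*then every $k$-run method has gap at least $\varepsilon H$ on some linear instance with $D\le\operatorname{poly}(d,k,\mu H/\varepsilon,\ell)$.*

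The exponent has a simple source. If a fraction $\gamma$ of the groups are wrong, each run can return a policy with fresh errors at a rate of order $\gamma$. On a fraction of about $\gamma^m$ of the states, half of the policies are then wrong. The expert can concentrate on these states and on states that look exactly like them.

### 5.2. Positive Result of FV-BC

Call a supplementary sample *lost* if every applied discriminator accepts it and at least $m$ of the trained policies err on it.

**Lemma 1.** *Suppose that every run in Algorithm 1 has weighted loss at most $K/\lambda$, where $K\geq1$. Then at most $2mK\lambda$ discriminators are applied, and at most a fraction $2mK\lambda^{-m}$ of the supplementary samples are lost. Under Assumption 2, the hypothesis holds with $K=1$.*

The expert data pays for the number of discriminators, which grows linearly in $m$. Coverage and horizon amplify the lost fraction, which falls exponentially in $m$.

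**Theorem 3.** *Under Assumptions 1 and 2,*

$$\mathbb E[V(\pi^{\mathrm E})-V(\pi^{\mathrm{FV}})]=\mathcal O\Big(\frac{Hm\lambda d\log(2HN_{\mathrm E})}{N_{\mathrm E}}+\frac{\mu H^2m}{\lambda^m}+\frac{\mu H^2m(\lambda d+D)\log(2N_{\mathrm S})}{N_{\mathrm S}}\Big).$$

**Corollary 1.** *For $\varepsilon\in(0,1)$ and $m=\lceil k/2\rceil$, FV-BC with a suitable $\lambda$ attains gap $\varepsilon H$ using at most $k$ runs and*

$$N_{\mathrm E}=\widetilde{\mathcal O}\Big(\frac{md}{\varepsilon}\Big(\frac{\mu H}{\varepsilon}\Big)^{1/m}\Big),\qquad N_{\mathrm S}=\widetilde{\mathcal O}\Big(\frac{m\mu H}{\varepsilon}\Big(D+d\Big(\frac{\mu H}{\varepsilon}\Big)^{1/m}\Big)\Big).$$

*With $\lambda=2$ and $m=\lceil\log_2(2N_{\mathrm S})\rceil$, it needs no knowledge of $\mu$ or $\varepsilon$, and has gap*

$$\widetilde{\mathcal O}\Big(\frac{Hd}{N_{\mathrm E}}+\frac{\mu H^2(d+D)}{N_{\mathrm S}}\Big).$$

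There is no need to use more than $\mathcal O(\log(\mu H/\varepsilon))$ runs, so the factors $m$ and $k$ above are logarithmic. Corollary 1 then matches Theorem 2 when $\Lambda^{1/m}\ge C$, and matches Proposition 1 otherwise. By Remark 1, a polynomial $N_{\mathrm S}$ meets the requirement of Corollary 1 on the hard instances themselves. This proves the trade-off in the abstract.

For tabular policies with $d\le|\mathcal S|$, the supplementary term is $\widetilde{\mathcal O}(\mu H^2|\mathcal S|/N_{\mathrm S})$, as in the bound for ISW-BC. The margin inequality and the known threshold are replaced by the unavoidable term $Hd/N_{\mathrm E}$.

These results have limitations. We count policy training runs, and the filtering step is a constrained classification problem that may itself be computationally hard. The lower bounds do not cover methods that inspect the internals of $\Pi$ or train on synthetic labels. We treat deterministic experts, and we report no experiments.

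## 6. Conclusion

We determined how the expert cost of data selection depends on the number of training runs. Selecting before training costs a factor of about $\mu H/\varepsilon$ more expert data than necessary. Logarithmically many rounds of filtering, cloning and voting remove this factor, and each smaller budget has a sharp exponent. Future work could treat stochastic experts, or decide whether the factor $1/k$ in Theorem 1 is attainable.

## A. Proof of Results in Section 4

### A.1. Proof of Proposition 1

We adapt the construction of Ehrenfeucht et al. (1989). Each state $i\in[d-1]$ is initial with probability $4\varepsilon/(d-1)$. The remaining mass starts in an absorbing state $0$. At $i$, action $a\in\{0,1\}$ leads to an absorbing state $u_{i,a}$.

The expert action $y_i$ is an independent fair bit, and the behavior policy is uniform at $i$. Both policies play $0$ in absorbing states. The reward is $1$ at $(i,y_i)$ and in $u_{i,y_i}$, and $0$ elsewhere. Give $(i,a)$ and $u_{i,a}$ the feature $(2a-1)\mathbf e_i$, and give state $0$ the feature $\mathbf e_d$. This is a linear instance with coverage $2$.

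Let $\Pi$ contain all deterministic policies, with a tie-breaking rule independent of $y$. Only the expert data carries information about $y$. Each $i$ is absent from it with probability at least $1/2$, and the learner then misses $y_i$ with probability $1/2$. The average gap is at least $4\varepsilon\cdot\frac14\cdot H$. ∎

### A.2. The Hard Instance

One random construction proves Theorems 1 and 2. It has a size parameter $n$. We write $o(1)$ for a quantity that vanishes as $n\to\infty$ with the other parameters fixed, uniformly over methods.

**Parameters.** Set

$$r=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad T=\Big\lfloor\frac H{2(\ell+2)}\Big\rfloor,\quad q=\frac\alpha T,\quad p=\frac{96q}\mu,\quad G=rB,\quad\xi=\frac1{100H(N_{\mathrm E}+N_{\mathrm S})}.$$

The remaining choices depend on the theorem. Below, $e^0\in\{0,1\}^k$ is a fixed vector with $m$ ones.

| | $\alpha$ | $B$ | $t$ | $\mathcal E\subseteq\{0,1\}^k$ |
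|---|---|---|---|---|
| Theorem 1 | $64k\varepsilon$ | $\lfloor k/(32p)\rfloor$ | $\lfloor G/4\rfloor$ | the $k$ unit vectors |
| Theorem 2 | $64\varepsilon$ | $\lfloor p^{-1/m}/10\rfloor$ | $\lfloor G/(4k)\rfloor$ | $\{e^0,\mathbf1-e^0\}$ |

We have $T\ge H/(4(\ell+2))\ge H/(8\ell)$. Hence $B=\Omega(\Lambda)$ in the first row and $B=\Omega(\Lambda^{1/m})$ in the second. For $C$ large enough, the hypotheses of either theorem give

$$\alpha\le\frac1{100(\ell+2)},\quad B\ge2,\quad t\ge4,\quad k\exp\Big(-\frac t{16B}\Big)\le0.01,\quad\alpha N_{\mathrm E}\le\frac t{400}.\tag{2}$$

Since $\ell\ge7$, we also have $p\le12\alpha<1/64$. In the first row this gives $B\ge2k$.

**Types.** Draw a uniformly random set $J\subseteq[G]$ of $r$ *bad groups*. Each index $i\in[n]$ will have a type $(g_i,y_i,e_i)$, consisting of a group, a label in $\{0,1\}$, and an error vector in $\{0,1\}^k$. We use two laws on types, and under both the three components are independent.

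- Under $\nu$, the group is uniform on $[G]$ and the label is fair. The coordinates $e_{i,j}$ are independent Bernoulli variables with means $\gamma_j=(1+j/k)/(8B)$.
- Under $\nu_J^\star$, the group is uniform on $[G]\setminus J$, the label is fair, and the error vector is uniform on $\mathcal E$.

We claim that $p\nu_J^\star\le\nu$. As $G-r\ge G/2$, it suffices that each $e\in\mathcal E$ has $\nu$-probability at least $2p/|\mathcal E|$. In the first row, this probability is at least

$$\frac1{8B}\Big(1-\frac k{4B}\Big)\ge\frac1{16B}\ge\frac{2p}k.$$

In the second row, $e$ has at most $m$ ones and at most $m$ zeros. Its probability is at least $(8B)^{-m}(7/8)^m\ge(10B)^{-m}\ge p$.

Independently *mark* each index with probability $p$, and let $\Sigma$ be the marked set. Draw marked types from $\nu_J^\star$ and unmarked types from $(\nu-p\nu_J^\star)/(1-p)$. If the marks are ignored, the types are i.i.d. from $\nu$, independently of $J$.

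Call the draw *regular* if $|\Sigma|/n\in[p/2,2p]$ and the empirical type distribution on $\Sigma$ is within $n^{-1/4}$ of $\nu^\star_J$ in total variation. This has probability $1-o(1)$.

**The MDP.** The states are a safe state $o$, an absorbing failure state $\bot$, corridor states $c_1,\dots,c_n$, and test states $x_1,\dots,x_n$. Draw a hidden uniform permutation $\sigma$ of $[n]$. The corridor state *holding index $i$* is $c_{\sigma(i)}$. The actions are $\{0,1,2\}$, and the reward is $1$ at $o$ and $0$ elsewhere.

An episode starts at $o$ and begins with $T$ blocks of $\ell+2$ steps.

1. On the first step of a block, action $0$ stays at $o$ with probability $1-q$ and otherwise enters the corridor. The entry index is uniform on $\Sigma$ with probability $1-\xi$, and uniform on $[n]$ otherwise. A nonzero action enters the corridor with an index uniform on $[n]$.
2. The corridor lasts $\ell$ steps. Action $0$ keeps the index. A nonzero action leads to $\bot$ if the index is marked, and otherwise redraws it uniformly from $[n]$.
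3. After the corridor, an agent holding index $i$ is at $x_i$. Action $y_i$ returns to $o$, as does action $2$ if $g_i\in J$. All other actions lead to $\bot$.

At all other times, every action at $o$ stays at $o$.

**The policies.** The expert plays $0$ outside test states. At $x_i$ it plays $y_i$ if $g_i\notin J$, and $2$ otherwise.

The behavior policy plays $0$ or $1$ uniformly at the start of a block and in the corridor. At $x_i$ it plays $y_i$, except that it plays $2$ with probability $\xi$ if $g_i\in J$. Elsewhere it plays $0$.

**The policy class.** Define

$$\Delta=\frac1{8Bk},\qquad a_0=\Big\lceil\frac{\ln\big(200k^22^G(HN_{\mathrm S}+1)\big)}{4\Delta}\Big\rceil,\qquad a_1=a_0+t,\qquad b_j=2a_1(k+1-j).$$

For $R\subseteq[G]$ and $I\subseteq[n]$, the *decoy* $\pi_{j,R,I}$ plays $0$ outside test states, and

$$\pi_{j,R,I}(x_i)=\begin{cases}y_i&\text{if }g_i\in R\text{ or }i\in I,\\ y_i\oplus e_{i,j}&\text{otherwise.}\end{cases}$$

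Let $\Pi_j=\{\pi_{j,R,I}:|R|\le t,\ |I|\le b_j\}$ and $\Pi=\{\pi^{\mathrm E}\}\cup\Pi_1\cup\dots\cup\Pi_k$. Ties are broken by the smallest $j$, then the smallest $|I|$, then lexicographically in $(R,I)$. The expert comes last.

**Lemma 2.** *Every regular draw is a linear instance with coverage $\mu$ and $D\le\operatorname{poly}(d,k,\mu H/\varepsilon,\ell)$.*

*Proof.* **Coverage.** The behavior policy can fail only after drawing a marked index. Its failure probability is therefore at most $T(q+2p(\ell+1))\le24(\ell+2)\alpha\le1/2$. It follows that $d_h^\beta(o,0)\ge1/8\ge1/\mu$ for all $h$.

At the first corridor step, each index has behavior probability at least $1/(4n)$. For a later corridor step or the test step, consider four events:

- the agent is at $o$ when the block starts;
- it plays $1$ there;
- all earlier indices in this block are unmarked;
- its most recent action is $1$.

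Each has conditional probability at least $1/2$, and together they produce a fresh uniform index. Thus every index has probability at least $1/(16n)$. The expert's pair at any corridor state, or at a test state with $g_i\notin J$, therefore has behavior probability at least $1/(32n)$. Its expert probability is at most

$$q\Big(\frac2{pn}+\frac1n\Big)\le\frac{3q}{pn}=\frac\mu{32n}.$$

If $g_i\in J$, the pair $(x_i,2)$ has expert probability $q\xi/n$ and behavior probability at least $\xi/(16n)$. The ratio is at most $16q\le\mu$.

**Features.** Let $v=(0,\dots,0,1)\in\mathbb R^{2r+1}$. Set $\phi(x_i,a)=(1,g_i,\dots,g_i^{2r})$ for $a\in\{0,1\}$. Give $(x_i,2)$, $(o,0)$ and $(c_i,0)$ the feature $v$, and all other pairs the feature $-v$. Pad with a zero if needed.

Let $\theta$ be the coefficient vector of the monic polynomial $\prod_{g\in J}(X-g)^2-\frac12$. This polynomial is negative on $J$ and positive on $[G]\setminus J$. Because $\xi>0$, the expert reaches every corridor and test state at the corresponding times. Hence $\theta$ has the required signs on the behavior support. The features reveal only the groups.

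**Optimality.** Under the expert, the value of a corridor or test state does not depend on its index. A nonzero action at the start of a block loses $(1-q)(\ell+1)$. An action that enters $\bot$ loses at least $H/2$, because the blocks occupy at most half of the episode. Every other action loses nothing. So the expert is optimal.

**Dimension.** On $N$ pairs, $\Pi$ has at most $1+k2^G(N+1)^{b_1}$ error patterns. Thus $D=\mathcal O(G+\log k+b_1\log(2b_1))$. Since $B\le\mu H/\varepsilon$, the claim follows. ∎

Let $h_\tau$ be the test step of block $\tau$, and define

$$\mathrm{err}_\tau(\pi)=\frac1{|\Sigma|}\sum_{i\in\Sigma}\big(1-\pi_{h_\tau}(y_i|x_i)\big),\qquad\mathrm{err}(\pi)=\frac1T\sum_{\tau=1}^T\mathrm{err}_\tau(\pi).$$

**Lemma 3.** *On a regular draw, every policy satisfies $V(\pi^{\mathrm E})-V(\pi)\ge\alpha H\,\mathrm{err}(\pi)/8$.*

*Proof.* By the performance difference identity, the gap is the expected sum under $\pi$ of the nonnegative losses listed in the proof of Lemma 2. If $\pi$ fails with probability above $1/2$, the gap is at least $H/4$ and we are done.

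Otherwise, $\pi$ starts each block at $o$ with probability at least $1/2$. A nonzero action there loses at least $1$, and $1\ge4\alpha(\ell+2)\ge qH$. After action $0$, the agent receives a uniform marked index with probability at least $q/2$. To survive, it must keep this index and play its label. Its expected loss in the block is then at least $qH\,\mathrm{err}_\tau(\pi)/4$. Summing over blocks gives the claim. ∎

### A.3. What the Data Reveals

The *outline* of the data is everything except the indices and actions at test visits. We add an evaluation index $i^\star$, drawn uniformly from $\Sigma$ and hidden from the learner. Consider two simplified models.

**Model I.** Draw $J$, the types and $\Sigma$ as above, and draw the outline independently of them. Supplementary test indices are i.i.d. uniform on $[n]$. Expert test indices and $i^\star$ are i.i.d. uniform on $\Sigma$. Every recorded action at $x_i$ is $y_i$.

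**Model II.** Draw $J$ and the outline as in Model I. Choose the test indices and $i^\star$ uniformly without replacement from $[n]$. Mark the expert's indices and $i^\star$, and give them independent types from $\nu^\star_J$. All other indices receive independent marks and types as in Section A.2. Every recorded action at $x_i$ is $y_i$.

**Lemma 4.** *There is a law for the outline, with $\mathrm{Bin}(TN_{\mathrm E},q)$ expert test visits, for which the following holds. The true law of $(J,\text{types},\Sigma,\text{data},i^\star)$ is within total variation $0.02+o(1)$ of Model I, and Model I is within $o(1)$ of Model II.*

*Proof.* We modify the true experiment in four steps.

First, suppress the events of probability $\xi$. Each block has at most two opportunities for them, so this changes the data with probability at most $0.01$.

Second, if a supplementary trajectory enters the corridor through action $0$ and keeps its index until the test, replace its test index with a fresh uniform one. This happens with probability at most $TN_{\mathrm S}2^{-\ell}\le0.01$.

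Third, all index draws are distinct with probability $1-o(1)$. In that case their images under $\sigma$ are uniform distinct names, independent of everything else. We may therefore generate the corridor names independently.

Fourth, whether an index is discarded before the test depends only on the behavior policy's coins. A discarded index now affects the data only through its mark. It is surely marked if drawn from $\Sigma$. If drawn from $[n]$, it is marked with probability $|\Sigma|/n$, which tends to $p$ in probability. Replace that mark with an independent Bernoulli$(p)$ variable, at cost $o(1)$. The result is Model I.

Now fix an outline with $n_{\mathrm S}$ supplementary and $n_{\mathrm E}$ expert test visits, and let $M=n_{\mathrm S}+n_{\mathrm E}+1$. On the support of Model II, the likelihood ratio of Model I to Model II is

$$\frac{n(n-1)\cdots(n-M+1)}{n^M}\Big(\frac{pn}{|\Sigma|}\Big)^{n_{\mathrm E}+1}.$$

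Since $M$ is bounded independently of $n$, this tends to $1$ in probability under Model II. The second claim follows. ∎

### A.4. What the Runs Reveal

Fix a $k$-run method. In its *restricted execution*, run $j$ minimizes (1) only over $\Pi_1\cup\dots\cup\Pi_j$, with the same tie-breaking rule.

**Lemma 5.** *In Model II, the actual and restricted executions coincide with probability at least $0.97$.*

*Proof.* By (2) and Markov's inequality, $n_{\mathrm E}\le t/4$ with probability at least $0.99$. Fix such an outline. Let $U$ be the set of groups of the expert's test indices and of $i^\star$. Then $|U|\le t/2$.

All policies in $\Pi$ agree outside test states, so we consider only the weights of test samples. Let $\mathcal H_j$ consist of the data, the learner's randomness, $i^\star$, all groups and labels, and the first $j-1$ coordinates of all error vectors. The weights of restricted run $j$ are determined by $\mathcal H_j$. Conditionally on $\mathcal H_j$:

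- the variables $e_{i,j'}$, for supplementary indices $i$ and $j'\ge j$, are independent with means $\gamma_{j'}$;
- $J$ is a uniform $r$-subset of $[G]\setminus U$.

**Step 1: later decoys do not win.** For $R\subseteq[G]$ and $u\ge0$, let $X(R,u)$ be the set of sampled indices with weight above $u$ and group outside $R$. Put $n_{j'}(R,u)=\sum_{i\in X(R,u)}e_{i,j'}$.

On a fixed set of $N\ge1$ supplementary indices, Hoeffding's inequality bounds the probability of a deviation from the mean above $\Delta N/2+a_0$ by

$$2\exp\big(-2(\Delta N/2+a_0)^2/N\big)\le2\exp(-4\Delta a_0).$$

The supplementary part of $X(R,u)$ takes at most $2^G(HN_{\mathrm S}+1)$ values. Expert indices contribute a deviation of at most $t$. By a union bound, with probability at least $0.99$, in every run $j$ and for all $j'\ge j$, $R$ and $u$,

$$\Big|n_{j'}(R,u)-\gamma_{j'}|X(R,u)|\Big|\le\frac\Delta2|X(R,u)|+a_1.\tag{3}$$

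For fixed $j'$ and $R$, the best $I$ removes the $b_{j'}$ heaviest errors. The remaining loss is

$$L_{j'}(R)=\int_0^\infty\big(n_{j'}(R,u)-b_{j'}\big)_+\,du.$$

If $j'>j$, then $\gamma_{j'}\ge\gamma_j+\Delta$, so (3) gives $n_j\le n_{j'}+2a_1$. Also $b_j\ge b_{j'}+2a_1$. Hence $L_j(R)\le L_{j'}(R)$ for every $R$.

Moreover, $b_j\ge a_1$ and $\gamma_j+\Delta/2\le1/(2B)$. Writing $W_g$ for the total weight of group $g$, (3) also gives

$$L_j(R)\le\frac1{2B}\int_0^\infty|X(R,u)|\,du=\frac1{2B}\sum_{g\notin R}W_g.\tag{4}$$

**Step 2: the expert does not win.** The expert's loss is $\sum_{g\in J}W_g$. Let $R$ consist of the $t$ heaviest groups, let $\omega$ be the smallest of their weights, and let $\overline W=\sum_{g\notin R}W_g$. By (4), it suffices to show that the expert's loss is at least $\overline W/(2B)$.

This is trivial if $\omega=0$. Otherwise, let $Y=\sum_{g\in J}\min\{W_g/\omega,1\}$. The truncated weights sum to $t+\overline W/\omega$ over $[G]$, and $U$ accounts for at most $t/2$ of this sum. Therefore

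$$\mathbb E[Y\mid\mathcal H_j]\ge\frac1B\Big(\frac t2+\frac{\overline W}\omega\Big).$$

The Chernoff bound $\mathbb P(Y\le\mathbb EY/2)\le\exp(-\mathbb EY/8)$ holds for sums of $[0,1]$ values sampled without replacement (Hoeffding, 1963, Theorem 4). So the expert's loss is at least $\omega Y\ge\overline W/(2B)$, except with probability $\exp(-t/(16B))$. By (2), these exceptions total at most $0.01$ over all runs.

Outside the three exceptional events, every restricted run returns a global minimizer, and it is the one preferred by the tie-breaking rule. The executions coincide by induction on $j$. ∎

### A.5. Proof of Theorem 1

Use the first row of parameters. By Lemmas 4 and 5, the method outputs a decoy with probability at least $0.95-o(1)$.

For every $j$ and every $R$ with $|R|\le t$, the $\nu^\star_J$-probability that the group is outside $R$ and the $j$th error coordinate equals $1$ is at least

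$$\Big(1-\frac t{G-r}\Big)\frac1k\ge\frac1{2k}.$$

The set $I$ has size at most $b_1$, which does not depend on $n$. Thus, on a regular draw, every decoy has $\mathrm{err}\ge1/(2k)-o(1)$.

For large $n$, the average of $\mathbb E[\mathrm{err}(\widehat\pi)]$ over regular draws exceeds $1/(8k)$. Some regular draw attains this value. By Lemma 3, its gap is at least $\alpha H/(64k)=\varepsilon H$. Lemma 2 gives the remaining claims. ∎

## B. Proof of Results in Section 5

### B.1. Proof of Theorem 2

Use the second row of parameters and consider the restricted execution. Let $\mathcal G$ be the event that $g_{i^\star}$ lies in none of the sets $R$ of the returned decoys.

These sets contain at most $kt\le G/4$ groups in total. In Model I, the index $i^\star$ is uniform on $\Sigma$ given the instance and the whole execution. Regularity therefore gives

$$\mathbb P(\mathcal G)\ge1-\frac{G/4}{G-r}-o(1)\ge\frac12-o(1).$$

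By Lemma 4, the same bound holds in Model II.

In Model II, replace $(y_{i^\star},e_{i^\star})$ by $(1-y_{i^\star},\mathbf1-e_{i^\star})$. This is a measure-preserving involution. It changes neither the features nor the data, since $i^\star$ is not sampled. It also preserves every value $y_{i^\star}\oplus e_{i^\star,j}$.

Given the weights, the description $(j,R,I)$ chosen by a restricted run depends only on the types of sampled indices. By the tie-breaking rule, $I$ contains only sampled indices. The replacement can therefore change a returned policy only if $g_{i^\star}\in R$. By induction over the runs, on $\mathcal G$ it leaves the entire execution unchanged, and in particular it preserves $\mathcal G$.

On $\mathcal G$, the output is unchanged while the correct label is flipped. The variable

$$Z=\frac1T\sum_{\tau=1}^T\big(1-\widehat\pi_{h_\tau}(y_{i^\star}|x_{i^\star})\big)\in[0,1]$$

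thus has mean at least $\mathbb P(\mathcal G)/2\ge1/4-o(1)$.

By Lemmas 4 and 5, passing to the actual execution under the true law costs at most $0.05+o(1)$. Under that law, $\mathbb EZ=\mathbb E[\mathrm{err}(\widehat\pi)]$. For large $n$, some regular draw consequently has $\mathbb E[\mathrm{err}(\widehat\pi)]\ge1/8$. Lemma 3 gives a gap of at least $\alpha H/64=\varepsilon H$, and Lemma 2 completes the proof. ∎

### B.2. Proof of Lemma 1

The total weight starts at $1$. Each multiplication step adds $\lambda-1$ times the loss of that run, which is at most $K$. The total weight ever created is therefore at most $1+(2m-1)K\le2mK$.

Each applied discriminator removes more than $1/\lambda$ of weight. Each lost sample removes $\lambda^m/(HN_{\mathrm S})$ when its $m$th error occurs. Weights are nonnegative, so

$$\frac{\#\text{discriminators}}\lambda+\lambda^m\,\frac{\#\text{lost samples}}{HN_{\mathrm S}}\le2mK.$$

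This proves both bounds.

Under Assumption 2, $f^\star$ accepts all expert samples. When filtering stops, it must therefore reject weight at most $1/\lambda$. Since it rejects every sample on which the expert errs, the expert has loss at most $1/\lambda$. The same holds for the minimizer in (1). ∎

### B.3. Proof of Theorem 3

Let $L=\lfloor2m\lambda\rfloor$. Let $A$ be the set of trajectories containing a sample rejected by an applied discriminator. Let $E_h$ be the set of pairs that, at step $h$, are accepted by all applied discriminators and on which at least $m$ trained policies err.

If fewer than $m$ of the $2m-1$ policies err on a sample, its action wins the vote. The expert and $\pi^{\mathrm{FV}}$ can be coupled until their first disagreement. Hence

$$\frac{V(\pi^{\mathrm E})-V(\pi^{\mathrm{FV}})}H\le\mathbb P^{\pi^{\mathrm E}}(A)+\sum_{h=1}^Hd_h^{\mathrm E}(E_h)\le\mathbb P^{\pi^{\mathrm E}}(A)+\mu\sum_{h=1}^Hd_h^\beta(E_h).\tag{5}$$

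By Lemma 1, $A$ is determined by at most $L$ discriminators. By Sauer's lemma, sets of this form have at most $2(2HN_{\mathrm E}+1)^{dL}$ patterns on $2N_{\mathrm E}$ trajectories. No trajectory of $\mathcal D^{\mathrm E}$ lies in $A$, so Lemma 6 gives

$$\mathbb E\big[\mathbb P^{\pi^{\mathrm E}}(A)\big]=\mathcal O\Big(\frac{dL\log(2HN_{\mathrm E})}{N_{\mathrm E}}\Big).$$

For each $h$, the supplementary pairs at step $h$ are $N_{\mathrm S}$ independent draws from $d_h^\beta$. Write $\widehat d_h^\beta$ for their empirical distribution. Sets of the form $E_h$ have at most $2(2N_{\mathrm S}+1)^{dL+2mD}$ patterns on $2N_{\mathrm S}$ pairs. By Lemma 6,

$$\mathbb E\big[d_h^\beta(E_h)\big]\le6\,\mathbb E\big[\widehat d_h^\beta(E_h)\big]+\mathcal O\Big(\frac{(dL+mD)\log(2N_{\mathrm S})}{N_{\mathrm S}}\Big).$$

The samples in the sets $E_h$ are exactly the lost samples. Lemma 1 thus gives $\sum_h\widehat d_h^\beta(E_h)\le2mH\lambda^{-m}$. Substituting into (5) proves the theorem, with middle term $12m\mu H^2\lambda^{-m}$. ∎

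### B.4. Proof of Corollary 1

Take $\lambda=(36m\mu H/\varepsilon)^{1/m}$, which is at most $36(\mu H/\varepsilon)^{1/m}$. The middle term equals $\varepsilon H/3$. The stated sample sizes make each of the other two terms at most $\varepsilon H/3$. The number of runs is $2m-1\le k$.

For the second statement, $\lambda^{-m}\le1/(2N_{\mathrm S})$, so the last term of Theorem 3 absorbs the middle term. ∎

## C. Discussion

### C.1. Approximate Training and Imperfect Discriminators

Suppose that we relax the algorithm and Assumption 2 in three ways, with $K_1,K_2\ge1$.

- Each applied discriminator still removes weight above $1/\lambda$, but filtering may stop once no discriminator accepting $\mathcal D^{\mathrm E}$ removes more than $K_1/\lambda$.
- Each BC run is within a factor $K_2$ of the minimum in (1).
- The discriminator $f^\star$ may accept wrong samples that make up a fraction at most $\lambda^{-m}$ of $\mathcal D^{\mathrm S}$.

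At every run, each weight is at most $\lambda^{m-1}/(HN_{\mathrm S})$. The expert's loss is therefore at most $(K_1+1)/\lambda$. Lemma 1 applies with $K=K_2(K_1+1)$, and Theorem 3 holds with its bound multiplied by $K$.

### C.2. Corrupted and Out-of-Domain Data

The proof of Theorem 3 uses only that the supplementary records are i.i.d. sequences whose step-wise marginals cover the expert. It never uses their dynamics. Under Assumption 2, it therefore also applies to pooled demonstrators, corrupted action logs, and classification data from other domains. The lower bounds need none of this freedom, since their supplementary data comes from one Markov policy in the expert's own environment.

## D. Technical Lemmas

The following is a form of the classical double-sampling bound (Blumer et al., 1989).

**Lemma 6.** *Suppose that a family $\mathcal C$ of subsets of a finite set has at most $M$ patterns on any $2N$ points. If $\widehat P$ is the empirical distribution of $N$ independent draws from $P$, then*

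$$\mathbb E\max_{A\in\mathcal C}\big(P(A)-6\widehat P(A)\big)\le\frac{16(1+\ln(2M))}N.$$

*Proof.* Fix $u\ge8/N$, and suppose that some $A$ has $P(A)>6\widehat P(A)+u$. Let $Y$ count the sample points in $A$, and let $X$ count those of an independent second sample. By Chebyshev's inequality, $X\ge NP(A)/2$ with probability at least $1/2$. In that case $X>3Y+Nu/2$, which implies

$$X-Y>\frac{X+Y}2,\qquad X+Y>\frac{Nu}2.$$

Condition on the $N$ pairs of points, and swap the two members of each pair independently with probability $1/2$. For a fixed pattern, $X+Y$ is constant and $X-Y$ is a sum of at most $X+Y$ independent signs. By Hoeffding's inequality, the displayed event has probability at most $\exp(-Nu/16)$.

The maximum in the lemma therefore exceeds $u$ with probability at most $2M\exp(-Nu/16)$. This bound is trivially valid for $0\le u<8/N$ as well. Integrating its minimum with $1$ proves the claim. ∎
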